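# On the Parity of the Facets of Cut and Circuit Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conforti, Rinaldi and Wolsey proved that every facet of the cut polyhedron of a graph, written with relatively prime integer coefficients, has a right-hand side that is 1 or even. We determine the matroids for which the dominant of the circuits has the same property: they are exactly those with no $U_{2,4}$, $F_7$ or $M(K_5)$ minor. For these matroids the property persists when the circuits of an arbitrary linear class are discarded. In particular it holds for Steiner cuts, and every fractional extreme point of the undirected cut relaxation of the Steiner tree or Steiner forest problem has an even denominator.

**Keywords:** Cut polyhedron, circuit dominant, Steiner cuts, facets, excluded minors, linear classes

## 1 Introduction

Let $\mathcal C$ be a family of subsets of a finite set $E$, and write $\chi(C)$ for the incidence vector of $C\subseteq E$. The *dominant* of $\mathcal C$ is the polyhedron
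$$Conv\{\chi(C)\mid C\in\mathcal C\}+\mathbb R^E_+ .$$
We always scale a facet-inducing inequality $ax\ge b$ so that the entries of $(a,b)$ are relatively prime integers. The dominant has the *parity property* if $b$ is 1 or even for each of its facets. Equivalently, every fractional extreme point of the blocking polyhedron
$$\{x\in\mathbb R^E_+\mid x(C)\ge 1\text{ for all }C\in\mathcal C\}$$
has an even least common denominator.

The dominant of the nonempty cuts of a connected graph $G$ is the cut polyhedron $cut(G)$. No explicit description of its facets is known, but Conforti, Rinaldi and Wolsey [6] showed that it has the parity property. We ask which feature of cuts is responsible for this.

The minimal nonempty cuts, or *bonds*, of $G$ are the circuits of the cographic matroid $M^*(G)$. For any matroid $M$, let $circ(M)$ be the dominant of its circuits, so that $cut(G)=circ(M^*(G))$.

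In network design usually only some of the cuts matter. A set $\mathcal B$ of circuits of $M$ is a *linear class* if, whenever the union of two members of $\mathcal B$ has nullity 2, all circuits in this union belong to $\mathcal B$ (see [8], [15]). The circuits in $\mathcal B$ are *balanced*, the others are *unbalanced*, and $circ(M,\mathcal B)$ denotes the dominant of the unbalanced circuits. Examples of families of unbalanced circuits are the bonds that separate a given set of terminals (Steiner cuts), the bonds that separate at least one of several given pairs of nodes, and the circuits with nontrivial label in a group-labelled graph. This suggests two problems.

**Problem 1 (All circuits)** *Find the matroids $M$ for which $circ(M)$ has the parity property.*

**Problem 2 (Unbalanced circuits)** *Find the matroids $M$ for which $circ(M,\mathcal B)$ has the parity property for every linear class $\mathcal B$.*

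We show that both problems have the same answer: the matroids with no minor isomorphic to the four-point line $U_{2,4}$, the Fano matroid $F_7$, or the graphic matroid $M(K_5)$. For every other matroid, $circ(M)$ has a facet with right-hand side 3. In Section 2 we state this theorem and prove that the three minors must be excluded. In Section 3 we treat cuts, for which we obtain more: if the edge weights are positive integers and the minimum weight of an unbalanced bond is odd, then some integer vector has sum 1 on every unbalanced bond of minimum weight. In Section 4 we pass to general matroids, using the decomposition theorems of Seymour [12] and Wagner [14].

The proof in [6] rests on the idealness of $T$-cuts. It can be repeated for $circ(M)$ whenever, for all integer weights, the circuits of odd weight form an ideal family. By results of Seymour [13] and of Barahona and Grötschel [2], this is so for the binary matroids with no $F_7$, $R_{10}$ or $M(K_5)$ minor. That argument does not cover $R_{10}$. More importantly, it breaks down for Steiner cuts, because a cut of minimum odd weight need not separate the terminals. Our proof does not use idealness.

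The graphs for which all right-hand sides of $cut(G)$ are at most 2 are characterized in [4]. Conforti and Kaibel [5] show that the right-hand sides for Steiner cuts are bounded in terms of the number of terminals, and are at most 2 for up to five terminals. We know of no earlier parity result for arbitrary terminal sets. For regular matroids, $circ(M)$ has an extended formulation of polynomial size [1]. Matroid terminology follows [11].

## 2 Odd right-hand sides

Let $M$ be a matroid on $E$ with a linear class $\mathcal B$. We assume that some circuit is unbalanced, since otherwise there are no facets to consider. Let $ax\ge b$ be valid for $circ(M,\mathcal B)$, with $b>0$, and let $E_a$ be the support of $a$. An unbalanced circuit $C$ is *tight* if $a(C)=b$. We use the following standard facts:

a) $a\ge0$, and the inequality induces a facet if and only if the vectors $\chi(C\cap E_a)$, for $C$ tight, span $\mathbb R^{E_a}$;

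b) $M$ is binary if and only if it has no $U_{2,4}$ minor; in this case its *cycles* (disjoint unions of circuits) form a vector space under symmetric difference, which we write as $+$;

c) in a binary matroid a set of nullity 2 contains exactly three nonempty cycles, said to form a *theta* if all three are circuits; a set of circuits is a linear class if and only if it never contains exactly two members of a theta.

Our main result is the following.

**Theorem 1** *For a matroid $M$ the following are equivalent:*

*(i) $M$ has no $U_{2,4}$, $F_7$ or $M(K_5)$ minor;*

*(ii) $circ(M,\mathcal B)$ has the parity property for every linear class $\mathcal B$;*

*(iii) $circ(M)$ has the parity property;*

*(iv) no facet of $circ(M)$ has right-hand side 3.*

The empty class is linear, so (ii) implies (iii), which implies (iv). We first show that (iv) implies (i).

**Proposition 1** *If $M$ has a $U_{2,4}$, $F_7$ or $M(K_5)$ minor, then $circ(M)$ has a facet with right-hand side 3.*

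*Proof.* For each of the three matroids the inequality $x(E)\ge3$ is valid. The incidence matrix of the three-element circuits is, respectively, the adjacency matrix of $K_4$, the incidence matrix of the Fano plane, and the adjacency matrix of the Petersen graph. These matrices are nonsingular, so the inequality induces a facet.

We lift it one element at a time. Suppose that $ax\ge3$ induces a facet of $circ(M\backslash e)$. Let $a_e$ be the least nonnegative number that makes the inequality valid for $circ(M)$. Then $a_e$ is an integer, and if $a_e>0$, some tight circuit contains $e$. By a), we obtain a facet.

Suppose instead that $ax\ge3$ induces a facet of $circ(M/e)$, where $e$ is not a loop. The circuits of $M/e$ are the minimal sets $C\setminus\{e\}$ with $C$ a circuit of $M$. So $a_e=0$ gives a facet of $circ(M)$.

The original coefficients remain equal to 1 throughout, so no rescaling occurs. □

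It remains to prove that (i) implies (ii). We begin by removing zero coefficients.

**Lemma 1** *Let $M$ be binary and let $ax\ge b$, with $b>0$, induce a facet of $circ(M,\mathcal B)$. Then it induces a facet of $circ(M',\mathcal B')$ for some minor $M'$ of $M$ on $E_a$ and some linear class $\mathcal B'$.*

*Proof.* Let $a_e=0$. If $e$ is a loop, it is balanced and we delete it. Otherwise $C\mapsto C\setminus\{e\}$ is an isomorphism from the cycle space of $M$ to that of $M/e$. The preimage of a circuit is a circuit, and the preimage of a theta is a theta. Hence the circuits of $M/e$ with balanced preimage form a linear class, for which $ax\ge b$ is valid.

By a), it suffices to show that every unbalanced circuit $C$ of $M$ contains an unbalanced circuit of $M/e$. This is clear if $C\setminus\{e\}$ is a circuit of $M/e$. If it is not, then $e\notin C$, and $C\cup\{e\}$ contains a theta formed by $C$ and two circuits through $e$. One of these two is unbalanced, and removing $e$ from it gives the required circuit. □

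Let $M$ be a binary matroid with positive integer weights $w$, and let $b$ be odd. We call a family $\mathcal T$ of cycles of weight $b$ *closed* if, whenever a member of $\mathcal T$ is the sum of two cycles of weight at most $b$ each, one of the two belongs to $\mathcal T$. The members of a closed family are circuits, since any other nonempty cycle is the sum of two lighter ones. From now on, linear classes enter only through the next lemma.

**Lemma 2** *Let $M$ be binary, with positive integer weights $w$ and a linear class. If the minimum weight $b$ of an unbalanced circuit is odd, then the family $\mathcal T$ of unbalanced circuits of weight $b$ is closed.*

*Proof.* Let $C=C_1+C_2\in\mathcal T$ with $w(C_1),w(C_2)\le b$. Write $C_1=A\cup R$ and $C_2=(C\setminus A)\cup R$, where $A\subseteq C$ and $R\cap C=\emptyset$. Choose the numbering so that $w(A)<b/2$. From $w(C_2)\le b$ we get $w(R)\le w(A)$. We prove that $C_2\in\mathcal T$ by induction on $|R|$. If $R=\emptyset$, then $A=\emptyset$ and $C_2=C$.

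Otherwise $R$ is a disjoint union of circuits $R_1,\dots,R_k$ of $M/C$. The set $C\cup R_i$ has nullity 2. Its nonempty cycles are $C$, $A_i\cup R_i$ and $(C\setminus A_i)\cup R_i$, for some $A_i\subseteq C$ with $w(A_i)<b/2$. If $A_i\ne\emptyset$, they form a theta, so one of the last two is unbalanced and has weight at least $b$. This gives $w(R_i)\ge w(A_i)$, which also holds if $A_i=\emptyset$.

The cycle $A+A_1+\dots+A_k$ is contained in $C$, so $A_1+\dots+A_k$ equals $A$ or $C\setminus A$. Therefore
$$w(A)\le w(A_1+\dots+A_k)\le\sum_i w(A_i)\le w(R)\le w(A).$$
Equality holds throughout. Thus the sets $A_i$ partition $A$, and $w(A_i)=w(R_i)>0$.

The circuit $A_1\cup R_1$ has weight less than $b$, so it is balanced. Hence $C'=(C\setminus A_1)\cup R_1$ belongs to $\mathcal T$. Now $C'$ is the sum of $(A\setminus A_1)\cup(R\setminus R_1)$ and $C_2$, and induction applies. □

## 3 Cuts

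In this section $G=(V,E)$ is a connected graph with positive integer edge weights $w$, the integer $b$ is odd, and $r$ is a fixed node. Loops lie in no cut and are ignored. The cycles of $M^*(G)$ are the cuts $\delta(S)$. A nonempty cut is a bond exactly when both of its shores induce connected subgraphs.

The uncrossing argument of [7], in the form used in [10] and [5], applies to closed families. Two sets *overlap* if they meet and neither contains the other. A family is *laminar* if no two of its members overlap.

**Lemma 3** *Let $\mathcal T$ be a closed family of cuts of weight $b$. There is a laminar family $\mathcal L$ of subsets of $V\setminus\{r\}$ whose cuts belong to $\mathcal T$ and span the same subspace of $\mathbb R^E$ as $\mathcal T$.*

*Proof.* Call $S$ *tight* if $\delta(S)\in\mathcal T$, and *large* if it is tight or $w(\delta(S))>b$. Let $S,S'\subseteq V\setminus\{r\}$ be tight and overlapping, and arrange the sets
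$$S\cap S',\qquad S\setminus S',\qquad V\setminus(S\cup S'),\qquad S'\setminus S$$
in this cyclic order. The union of two consecutive sets is tight, so by closedness one of the two is large. Hence two opposite sets $X,X'$ are large. If $F$ is the set of edges between the other two, then
$$\chi(\delta(S))+\chi(\delta(S'))=\chi(\delta(X))+\chi(\delta(X'))+2\chi(F).\tag{1}$$
Comparing weights, we see that $F=\emptyset$ and that $X$ and $X'$ are tight.

Let $\mathcal L$ be a maximal laminar family of tight subsets of $V\setminus\{r\}$. Suppose that the cut of some tight $S\subseteq V\setminus\{r\}$ is outside the span of the cuts of $\mathcal L$. Choose such an $S$ that overlaps as few members of $\mathcal L$ as possible. By maximality it overlaps some $S'\in\mathcal L$. Each of $S\cap S'$, $S\cup S'$, $S\setminus S'$ and $S'\setminus S$ overlaps only members of $\mathcal L$ that $S$ overlaps, and does not overlap $S'$. So $\delta(X)$ and $\delta(X')$ are in the span, and by (1) so is $\delta(S)$, a contradiction. □

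A number is *dyadic* if it is an integer divided by a power of 2. The next lemma is where the parity originates. Its local step is related to the analysis of the smallest sets of a laminar family in [4].

**Lemma 4** *Let $\mathcal L$ be a laminar family of subsets $S$ of $V\setminus\{r\}$ such that $G[S]$ is connected and $w(\delta(S))=b$. Consider the system*
$$y(\delta(S))=\beta\quad\text{for all }S\in\mathcal L.\tag{2}$$

*(i) For $\beta=1$ it has a dyadic solution.*

*(ii) Let $\beta=0$ and let $G-r$ be connected. The restrictions of the solutions to $\delta(r)$ form either all of $\mathbb R^{\delta(r)}$, or a hyperplane $\sum_{e\in\delta(r)}\varepsilon_ey_e=0$, where every $\varepsilon_e$ is $\pm1$ and $b$ divides $\sum_{e\in\delta(r)}\varepsilon_ew_e$.*

*Proof.* Let $G[U]$ be connected, and let $S_1,\dots,S_k$ be disjoint members of $\mathcal L$ contained in $U$. Obtain $H$ from $G[U]$ by shrinking each $S_i$ to a node $s_i$. Given values of $y$ on $\delta(U)$, we look for values on the edges of $H$ such that $y(\delta(S_i))=\beta$ for all $i$. The matrix of this local system consists of the rows $s_1,\dots,s_k$ of the node-edge incidence matrix of $H$.

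If $H$ has a further node, a spanning tree rooted at that node gives a $k\times k$ submatrix of determinant $\pm1$. If $H$ has no further node and is not bipartite, a spanning tree together with an edge that closes an odd circuit gives one of determinant $\pm2$. In both cases the local system is solvable.

In the remaining case $H$ is bipartite, with colour classes $I$ and $J$ that partition $\{s_1,\dots,s_k\}$. Split $\delta(U)$ into $F_I$ and $F_J$ according to the class in which an edge ends. The local system is solvable if and only if
$$y(F_I)-y(F_J)=\beta\,(|I|-|J|),\tag{3}$$
and then one equation can be dropped and a spanning tree used as before. In all cases, a solvable local system with dyadic data has a dyadic solution.

Since $w$ solves (2) for $\beta=b$, in the last case we have
$$w(F_I)-w(F_J)=b\,(|I|-|J|).\tag{4}$$
Suppose in addition that $U\in\mathcal L$. Then $w(F_I)+w(F_J)=b$ is odd, so the difference in (4) is not zero. Up to symmetry, $|I|-|J|=1$ and $F_J=\emptyset$. So (3) says only that $y(\delta(U))=\beta$.

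Apply this step with the maximal members of $\mathcal L$ properly contained in $U$, and then recursively inside them. It follows that, for $U\in\mathcal L$, any values on $\delta(U)$ with sum $\beta$ extend to $G[U]$ so that (2) holds for all members of $\mathcal L$ inside $U$. Dyadic values have a dyadic extension.

Finally, let $S_1,\dots,S_k$ be the maximal members of $\mathcal L$. For (i) take $U=V$, where $r$ is a further node. For (ii) take $U=V\setminus\{r\}$ and use (3) and (4). □

**Theorem 2** *Let $G$ be a connected graph with positive integer edge weights and a linear class of bonds. If the minimum weight $b$ of an unbalanced bond is odd, then there is a vector $z\in\mathbb Z^E$ with $z(C)=1$ for every unbalanced bond $C$ of weight $b$.*

*Proof.* By Lemma 2 these bonds form a closed family $\mathcal T$. Take $\mathcal L$ from Lemma 3 and $y$ from Lemma 4(i). The vector $y-w/b$ is orthogonal to the cuts of $\mathcal L$, so $y(C)=1$ for all $C\in\mathcal T$. Choose $k\ge 0$ with $2^ky$ integer, and integers $\mu,\nu$ with $\mu2^k+\nu b=1$. Then $z=\mu2^ky+\nu w$ has the required property. □

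Following [9], a function $f:2^V\to\{0,1\}$ is *proper* if $f(V)=0$, $f(S)=f(V\setminus S)$ for all $S$, and $f(A\cup B)\le\max\{f(A),f(B)\}$ for all disjoint $A,B$. The requirements of the Steiner tree and Steiner forest problems are proper. Jain [10] showed that a nonzero extreme point of the corresponding relaxation has a coordinate of value at least $1/2$. We can add an arithmetic restriction.

**Corollary 1** *If $G$ is connected and $f$ is proper, then every fractional extreme point of*
$$\{x\in\mathbb R^E_+\mid x(\delta(S))\ge f(S)\text{ for all }S\subseteq V\}$$
*has an even least common denominator. In particular, the dominant of the Steiner cuts has the parity property for every set of terminals.*

*Proof.* A theta of $M^*(G)$ consists of the cuts of the three parts of a partition of $V$. Hence the bonds $\delta(S)$ with $f(S)=0$ form a linear class $\mathcal B$.

If $f(S)=1$, choose a component $A$ of $G[S]$ with $f(A)=1$, and then a component $B$ of $G-A$ with $f(B)=1$. Then $\delta(B)$ is an unbalanced bond contained in $\delta(S)$. So the polyhedron above is the blocker of $circ(M^*(G),\mathcal B)$.

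Let $ax\ge b$ induce a facet of the latter, with $b$ odd. Minors of cographic matroids are cographic, so by Lemma 1 we may assume that $a>0$. By fact a), the vector $z$ of Theorem 2 equals $a/b$. Hence $b=1$. □

**Remark 1** *The connectivity assumption in Lemma 4 is needed. On the path $v_1\dots v_6$ with edge weights $1,2,1,2,1$, the sets $\{v_2\},\{v_3\},\{v_4\},\{v_5\}$ and $\{v_2,v_3,v_6\}$ define five linearly independent cuts of weight 3. So the dominant of an arbitrary laminar family of cuts need not have the parity property (compare [3]).*

## 4 Matroids with no $F_7$ or $M(K_5)$ minor

To exclude an odd right-hand side greater than 1, we need a nonzero vector orthogonal to all tight circuits. The mere existence of such vectors in two matroids is too weak to pass to their 3-sum. We therefore prove a bound on the dimension of a related space.

### 4.1 Flexible matroids

We regard a simple binary matroid $N$ as a set of nonzero vectors over $GF(2)$, called *points*. For $R\subseteq N$, let $\sigma(R)$ be the sum of the points of $R$. The cycles are the sets with $\sigma(R)=0$. A *joint* of $N$ is the empty set, a single point, or a triangle (a three-point circuit).

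A *weighting* of $N$ consists of an odd integer $b>0$, positive integer weights $t$ such that
$$t(p)\le t(C\setminus\{p\})\quad\text{for every cycle }C\text{ and every }p\in C,\tag{5}$$
and a closed family $\mathcal T$ of cycles of weight $b$. A point is *short* if $t(p)<b/2$ and *long* otherwise. By (5), a cycle of weight at most $b$ contains only short points.

A *tie* is a cycle $C$ of weight less than $b$ with a point $p$, its *apex*, for which (5) holds with equality. By (5), the circuit through $p$ inside $C$ weighs as much as $C$, so a tie is a circuit. It has at least three points, so the apex is strictly heavier than each of the others.

Let $K(N)$ be the space of all $y\in\mathbb R^N$ such that
$$\begin{array}{ll}
y(p)=0&\text{for every long point }p,\\
y(C)=0&\text{for every }C\in\mathcal T\text{ and every triangle }C\text{ of weight }b,\\
y(p)=y(C\setminus\{p\})&\text{for every tie }C\text{ with apex }p.
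\end{array}\tag{6}$$
A weighting of $N$ induces a weighting of each $N'\subseteq N$, in which we keep the members of $\mathcal T$ contained in $N'$. Restriction maps $K(N)$ into $K(N')$. We call $N$ *flexible* if
$$\dim K(N)\ge\dim K(L)$$
for every weighting and every joint $L$. In particular, if $N$ is flexible and has a short point, then $K(N)\ne\{0\}$.

We say that $N=N_1\cup N_2$ is a *pasting* of $N_1$ and $N_2$ if $L=N_1\cap N_2$ is a joint and the linear spans of $N_1$ and $N_2$ intersect in $L\cup\{0\}$.

**Lemma 5** *A pasting of two flexible matroids is flexible.*

*Proof.* Every triangle of $N$ has two points in the same $N_i$. Its third point lies in the span of $N_i$, and hence in $N_i$. So every joint of $N$ is a joint of $N_1$ or of $N_2$.

Fix a weighting. We claim that $y\in K(N)$ whenever its restrictions lie in $K(N_1)$ and $K(N_2)$. Let $C$ be a member of $\mathcal T$ or a tie, contained in neither $N_i$. Put $R_1=C\cap N_1$ and $R_2=C\setminus N_1$. As $C$ is a circuit, $q=\sigma(R_1)=\sigma(R_2)$ is a point of $L$. Moreover $q\notin C$, for otherwise $R_1=\{q\}$ and $C\subseteq N_2$. Thus $C_i=R_i\cup\{q\}$ is a cycle of $N_i$, and $C=C_1+C_2$. By (5), $t(q)\le t(R_i)$ for $i=1,2$, so neither $C_i$ is heavier than $C$. From here on the two sides play symmetric roles.

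If $C\in\mathcal T$, then by closedness we may assume that $C_1\in\mathcal T$. Then $t(q)=t(R_2)$, and $t(C_2)=2t(q)<b$ because $b$ is odd. So $C_2$ is a tie with apex $q$, and $y(C)=y(C_1)=0$.

If $C$ is a tie, we may assume that its apex $p$ lies in $R_1$. Then
$$t(p)\le t(R_1\setminus\{p\})+t(q)\le t(R_1\setminus\{p\})+t(R_2)=t(p).$$
So $C_1$ and $C_2$ are ties with apexes $p$ and $q$, and their equations imply that of $C$. This proves the claim.

The claim gives
$$\dim K(N)\ge\dim K(N_1)+\dim K(N_2)-\dim K(L)\ge\max_{i}\dim K(N_i),$$
and the lemma follows. □

### 4.2 The building blocks

**Lemma 6** *Every simple cographic matroid is flexible.*

*Proof.* We use induction on $|N|$, the case $|N|\le1$ being trivial. Let $N=M^*(G)$ with $G=(V,E)$ connected. Every nonempty cut has at least three edges. If $G$ has a loop, then $N$ is a pasting of this point and the remaining points, and Lemma 5 applies.

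Suppose that $L=\delta(S)$ has three edges and both shores have at least two nodes. Let $N_1$ consist of $L$ and the edges inside $S$, and $N_2$ of $L$ and the edges inside $V\setminus S$. Both are smaller than $N$, because the shores are connected. If $R_1\subseteq N_1$ and $R_2\subseteq N_2$ satisfy $\sigma(R_1)=\sigma(R_2)$, then $R_1+R_2$ is a cut $\delta(X)$, and
$$R_1+\delta(X\cap S)=R_2+\delta(X\setminus S)\subseteq L.$$
Hence $\sigma(R_1)\in L\cup\{0\}$. So $N$ is a pasting of $N_1$ and $N_2$, and Lemma 5 applies again. We may therefore assume that $G$ is loopless and that every triangle of $N$ is the star of a node.

Fix a weighting. Obtain $G'=(V',E')$, with weights $w$, as follows. A long edge $e$ is kept and receives weight $t(e)+b$. A short edge $e$ is replaced by a path of three edges, whose two *outer* edges have weight $t(e)$ and whose *middle* edge has weight $b-t(e)$. For a cut $C$ of $G'$ with shore $X$, let $\pi(C)$ be the cut of $G$ with shore $X\cap V$. The map $\pi$ is additive, and $t(\pi(C))\le w(C)$ if $C$ contains no middle edge.

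Every cut $C$ of $G'$ that contains a middle edge has weight at least $b$. Otherwise $C$ would contain just one middle edge, say that of $e$, and no outer edge of $e$. Then $e\in\pi(C)$ and
$$t(\pi(C)\setminus\{e\})\le w(C)-(b-t(e))<t(e),$$
contrary to (5).

Let $\mathcal T'$ consist of the cuts $C$ of $G'$ of weight $b$ that contain a middle edge or satisfy $\pi(C)\in\mathcal T$. This family is closed. Indeed, let $C=C_1+C_2\in\mathcal T'$ with $w(C_1),w(C_2)\le b$. If some $C_i$ contains a middle edge, it belongs to $\mathcal T'$. If neither does, then $\pi(C)=\pi(C_1)+\pi(C_2)\in\mathcal T$. So some $\pi(C_i)$ belongs to $\mathcal T$, and then $C_i\in\mathcal T'$.

Now let $L$ be a nonempty joint. Choose $r\in V$ with $\delta(r)=L$ if $L$ is a triangle, and arbitrarily otherwise. Let $\mathcal L$ be the laminar family that Lemma 3 gives for $\mathcal T'$. For each $v\in V$ whose star is a triangle of $N$ of weight $b$, add to $\mathcal L$ the set $\{v\}$ if $v\ne r$, and the set $V'\setminus\{r\}$ if $v=r$. Note that $G'-r$ is connected whenever the star of $r$ is a triangle. So the enlarged family satisfies the assumptions of Lemma 4.

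Let $y$ solve (2) with $\beta=0$. Then $y(C)=0$ for all $C\in\mathcal T'$. The stars of the new nodes belong to $\mathcal T'$, so $y$ has a common value $\bar y(e)$ on the outer edges of a short edge $e$, and the value $-\bar y(e)$ on its middle edge. Put $\bar y(e)=0$ for long edges.

We check that $\bar y\in K(N)$. A member of $\mathcal T$ lifts to a member of $\mathcal T'$ by choosing an outer edge for each of its edges. A tie lifts to a member of $\mathcal T'$ by choosing the middle edge for its apex and outer edges elsewhere. The sets added to $\mathcal L$ give the equations for the triangles.

Suppose that $L=\{e\}$. If $e$ is long, then $K(L)=\{0\}$. If $e$ is short, subtract $w/b$ from the dyadic solution of Lemma 4(i). The resulting $y$ has $\bar y(e)\ne0$, because $t(e)/b$ is not dyadic. So $\dim K(N)\ge1$.

Suppose that $L=\delta(r)$, and apply Lemma 4(ii). If no hyperplane occurs, or if $L$ has a long edge, then $\bar y$ can take arbitrary values on the short edges of $L$. This gives $\dim K(N)\ge\dim K(L)$. Otherwise $\dim K(N)\ge2$, and $b$ divides a signed sum of the three weights of $L$, each of which lies strictly between $0$ and $b/2$. Then either $t(L)=b$, or one weight is the sum of the other two and $L$ is a tie. In both cases $\dim K(L)\le2$. □

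Three further matroids are needed. The first is the dual $F_7^*$ of the Fano matroid. The second is $M(V_8)$, where $V_8$ is a circuit of length 8 together with its four long diagonals. The third is $R_{10}$, whose points are the ten vectors of $GF(2)^5$ with exactly two zeros. If these points are identified with the edges of $K_5$, the cycles of $R_{10}$ are the edge sets of even size in which all degrees are even. So its nonempty cycles have 4, 6 or 10 points.

**Lemma 7** *The matroids $F_7^*$, $M(V_8)$ and $R_{10}$ are flexible.*

*Proof.* These matroids are simple and have no triangles. So it suffices to derive a contradiction from a weighting in which $K(N)=\{0\}$ and the set $P$ of short points is nonempty.

*Step 1: a single system of equations.* Let $D\subseteq P$ be the set of apexes of ties. Define $u(p)=b-t(p)$ for $p\in D$ and $u(p)=t(p)$ for $p\in P\setminus D$. Let $\mathcal A$ consist of the members of $\mathcal T$ disjoint from $D$, and of the ties that meet $D$ only in their apex. Every $C\in\mathcal A$ is a circuit with $u(C)=b$.

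Let $z\in\mathbb R^P$ satisfy $z(C)=0$ for all $C\in\mathcal A$. Put $y=-z$ on $D$, $y=z$ on $P\setminus D$, and $y=0$ elsewhere. We claim that $y\in K(N)$. If not, choose a cycle $C$ whose equation in (6) is violated, with $t(C)$ minimum and, subject to this, $|C|$ maximum.

Since $C\notin\mathcal A$, it contains a point $q\in D$ that is not an apex of $C$. Let $C_q$ be a tie with apex $q$, and let $C'=C+C_q$. Then $t(C_q)=2t(q)<t(C)$. Also $t(C')\le t(C)$, with equality only if $C\cap C_q=\{q\}$. If $C\in\mathcal T$, closedness gives $C'\in\mathcal T$. If $C$ is a tie with apex $p$, then $p\notin C_q$ because $t(p)>t(q)$, and by (5) $C'$ is a tie with apex $p$.

In both cases $t(C')=t(C)$, so $C\cap C_q=\{q\}$ and $|C'|>|C|$. Hence the equations of $C'$ and $C_q$ hold. They imply the equation of $C$, which proves the claim.

As $K(N)=\{0\}$, we get $z=0$. Consequently $u/b$ is the only solution in $\mathbb R^P$ of
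$$x(C)=1\quad\text{for all }C\in\mathcal A.\tag{7}$$
Since $0<u(p)<b$ for all $p\in P$, system (7) has no dyadic solution.

*Step 2: all points are short.* Let $d$ be the nullity of $P$, and let $O\supseteq\mathcal A$ be the set of cycles in $P$ of odd $u$-weight. This is an affine space of dimension $d-1$ over $GF(2)$, which we make into a vector space by choosing an origin. For $p\in P$, the function
$$\psi_p(C)=(-1)^{|C\cap\{p\}|}$$
on $O$ is, up to sign, a character.

These characters are nontrivial and distinct. Indeed, if $\psi_p\equiv1$, or $\psi_p=\psi_q$ with $p\neq q$, then the columns of (7) are dependent. If $\psi_p\equiv-1$ or $\psi_p=-\psi_q$, then $\chi(\{p\})$ or $\chi(\{p,q\})$ solves (7). Hence $|P|\le2^{d-1}-1$.

As $P$ contains a circuit, $|P|\ge4$ and $P$ has rank at least 3. So $d\ge4$. If $d=4$, then $P$ has seven points and rank 3, and so contains a triangle. Thus $d\ge5$. The nullity of $F_7^*$ is 3. The other two matroids have nullity 5, and their proper subsets have smaller nullity. Therefore $P=N$, $|O|=16$, and $N$ is $M(V_8)$ or $R_{10}$.

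*Step 3: $N=M(V_8)$.* The twelve points account for twelve of the fifteen nontrivial characters. Let $\varphi_1,\varphi_2,\varphi_3$ be the other three. The functions on $O$ of the form $C\mapsto z(C)-\beta$ are exactly those orthogonal to $\varphi_1,\varphi_2,\varphi_3$. By Step 1, those among them that vanish on $\mathcal A$ are the multiples of
$$g(C)=u(C)-b=\tfrac12u(N)-b-\tfrac12\sum_{p\in N}u(p)\psi_p(C).$$
This function has at least twelve nonzero Fourier coefficients.

Let $X$ be the support of $g$. The vectors $(\varphi_1(C),\varphi_2(C),\varphi_3(C))$, for $C\in X$, satisfy only one linear relation up to scaling, namely $g$. So they form a minimal dependent family in $\{\pm1\}^3$. Up to signs, such a family consists either of two equal vectors or of the four vectors
$$(1,1,1),\quad(1,-1,-1),\quad(-1,1,-1),\quad(-1,-1,1),$$
whose sum is zero. Hence $|X|\in\{2,4\}$, and after scaling $g=\pm1$ on $X$.

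For a character $\psi$ put $\hat g(\psi)=\sum_{C\in X}g(C)\psi(C)$. By Parseval's identity, $\sum_\psi\hat g(\psi)^2=16|X|$. If $|X|=2$, exactly eight coefficients are nonzero.

If $|X|=4$, then $\hat g(\psi)=\pm2$ exactly when the product of its four terms is $-1$. Up to a constant sign this product is multiplicative in $\psi$, and it equals 1 for $\psi=\varphi_1$. So it equals $-1$ for either zero or eight characters. All other nonzero coefficients are $\pm4$, so the number of nonzero coefficients is 4 or 10. Each case is a contradiction.

*Step 4: $N=R_{10}$.* By orthogonality of characters,
$$\sum_{C\in O}(10-2|C|)^2=\sum_{C\in O}\Big(\sum_{p\in N}\psi_p(C)\Big)^2=160.$$
A cycle with 4 or 6 points contributes only 4, so $N\in O$. The constant vector $1/4$ does not solve (7), so $\mathcal A$ contains a circuit $C$ with six points. This circuit spans $N$.

For each of the four points $q\notin C$, split $C$ into $A_q$ and $B_q$ so that $A_q\cup\{q\}$ and $B_q\cup\{q\}$ are cycles and $u(A_q)<b/2$. Both parts have three points. If $C$ is a tie, its apex has $u$-weight greater than $b/2$ and so lies in $B_q$. Thus $t=u$ on $A_q$, and (5) gives $t(q)\le u(A_q)$.

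This inequality cannot be strict. If it were and $C\in\mathcal T$, then $C$ would be the sum of two cycles of $t$-weight less than $b$. If it were and $C$ were a tie, then $B_q\cup\{q\}$ would violate (5). Hence $A_q\cup\{q\}$ is a tie with apex $q$. So $u(q)=b-u(A_q)$ and $A_q\cup\{q\}\in O$.

The four cycles $A_q\cup\{q\}$ and $C$ form a basis of the cycle space, and $O$ consists of the sums of an odd number of them. So $N$ is the sum of all five, and each point of $C$ lies in an even number of the sets $A_q$. No point $p$ lies in all four, since then $\psi_p\equiv-1$. Counting the twelve incidences, each point of $C$ lies in exactly two. Therefore $\sum_qu(A_q)=2u(C)=2b$, although each of the four terms is less than $b/2$. □

### 4.3 Proof of Theorem 1

Let $M_1$ and $M_2$ be binary matroids whose ground sets meet in a set $L$ that is empty, a single element that is a loop in neither, or a triangle of both. Their *sum* is the binary matroid on $E(M_1)+E(M_2)$ whose cycles are the sets $C_1+C_2$ disjoint from $L$, with $C_i$ a cycle of $M_i$. The 1-, 2- and 3-sums of [12] are special cases.

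**Theorem 3 ([12], [14])** *(i) A binary matroid with no $F_7$ minor can be built by sums from matroids isomorphic to minors of it, each of which is graphic, cographic, or isomorphic to $R_{10}$ or $F_7^*$.*

*(ii) A simple graph with no $K_5$ minor is a subgraph of a graph built from simple planar graphs and copies of $V_8$ by repeatedly identifying two graphs along an edge or a triangle.*

**Lemma 8** *A binary matroid with no $F_7$ or $M(K_5)$ minor has a representation over $GF(2)$ whose nonzero vectors all belong to a flexible matroid $N$.*

*Proof.* Call a matroid *good* if it has such a representation. Deleting elements, or adding loops or parallel elements, preserves this property. By Lemmas 6 and 7, cographic matroids, $F_7^*$, $R_{10}$ and $M(V_8)$ are good.

Planar graphs have cographic matroids, and identifying two graphs along an edge or a triangle pastes their matroids. So by Theorem 3(ii) and Lemma 5, graphic matroids with no $M(K_5)$ minor are good.

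By Theorem 3(i) it remains to consider the sum of two good matroids $M_1$ and $M_2$, represented in flexible matroids $N_1$ and $N_2$. The common set $L$ is represented by a joint in each. Place $N_1$ and $N_2$ in one vector space so that these two joints coincide, element by element, and the spans meet only in $L\cup\{0\}$. Then $N_1\cup N_2$ is flexible by Lemma 5.

Two sets $F_i\subseteq E(M_i)\setminus L$ have the same vector sum exactly when there is an $X\subseteq L$ such that $F_i\cup X$ is a cycle of $M_i$ for $i=1,2$. So we have a representation of the sum. □

The last step gives each point of $N$ the weight of a lightest set of elements that represents it. Shortest paths are used in a similar way to handle sums in the study of multicommodity flows [13].

*Proof of Theorem 1.* It remains to show that (i) implies (ii). Let $M$ satisfy (i), and let $ax\ge b$ induce a facet of $circ(M,\mathcal B)$ with $b$ odd. Then $M$ is binary, and by Lemma 1 we may assume that $a>0$. The family $\mathcal T_M$ of tight circuits spans $\mathbb R^E$, and it is closed by Lemma 2. If all elements are loops, then $a_e=b$ for all $e$, and so $b=1$. We assume that some element is not a loop, and construct a nonzero vector orthogonal to $\mathcal T_M$.

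Let $(p_e)_{e\in E}$ and $N$ be given by Lemma 8. For $p\in N$, let $t(p)$ be the least of $(b+1)/2$ and the numbers $a(R)$, where $R\subseteq E$ and $\sum_{e\in R}p_e=p$. For a short point $p$, a set $R$ that attains the minimum is a *route* for $p$.

A *routing* $\rho$ chooses a route for every short point, and is extended additively to sets of short points. It maps cycles of $N$ to cycles of $M$, and $a(\rho(X))\le t(X)$. Condition (5) holds: either $t(C\setminus\{p\})\ge(b+1)/2$, or the set $\rho(C\setminus\{p\})$ is defined and has vector sum $p$.

Let $\mathcal T$ consist of the cycles $C$ of $N$ with $t(C)=b$ and $\rho(C)\in\mathcal T_M$ for some routing $\rho$. If such a $C$ equals $C_1+C_2$ with $t(C_1),t(C_2)\le b$, then some $\rho(C_i)$ belongs to $\mathcal T_M$, and hence $C_i\in\mathcal T$. So we have defined a weighting of $N$.

Let $C\in\mathcal T_M$ with $|C|\ge2$, and let $e\in C$. We claim that
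$$t(p_e)=\min\{a_e,\,b-a_e\}.\tag{8}$$
Both $\{e\}$ and $C\setminus\{e\}$ have vector sum $p_e$, which gives "$\le$". If a route $R$ for $p_e$ were lighter than both, then $C$ would be the sum of the cycles $\{e\}+R$ and $(C\setminus\{e\})+R$, each of weight less than $b$. This contradicts closedness and proves (8).

An element that is not a loop lies in such a circuit $C$, so $N$ has a short point. As $N$ is flexible, there is a nonzero $y\in K(N)$. Define $z\in\mathbb R^E$ by $z_e=0$ for loops, and otherwise by
$$z_e=\begin{cases}\phantom{-}y(p_e)&\text{if }a_e<b/2,\\-y(p_e)&\text{if }a_e>b/2.\end{cases}$$

We check that $z(C)=0$ for every $C\in\mathcal T_M$. This is clear for loops. If $|C|=2$, its two elements have the same point and their weights lie on opposite sides of $b/2$, so $z(C)=0$. If $|C|\ge3$, the points $p_e$, for $e\in C$, are distinct and form a cycle $C'$ of $N$. There are two cases.

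Suppose that $a_e<b/2$ for all $e\in C$. By (8), $\{e\}$ is a route for $p_e$ for each $e\in C$. Hence $C'\in\mathcal T$ and $z(C)=y(C')=0$. Otherwise exactly one $e\in C$ has $a_e>b/2$. By (8), $C'$ is then a tie with apex $p_e$, and its equation says that $z(C)=0$.

Finally, we show that $z\ne0$. Choose $p$ with $y(p)\ne0$ and $t(p)$ minimum. This point is short; let $R$ be a route for it. Since $R$ has minimum weight, the points $p_e$, for $e\in R$, are nonzero and distinct, and $t(p_e)=a_e$. If $|R|\ge2$, they are lighter than $p$ and form with it a tie with apex $p$, which gives $y(p)=0$. So $R=\{e\}$ and $z_e=y(p)\ne0$.

Thus $\mathcal T_M$ does not span $\mathbb R^E$, a contradiction. □

For cuts, Theorem 2 explains the parity property by an integer solution of the tight equations. The dimension count of this section does not produce such a solution, and we leave the following open:

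> *Does Theorem 2 hold for the unbalanced circuits of every matroid with no $U_{2,4}$, $F_7$ or $M(K_5)$ minor?*

By Proposition 1, it cannot hold for a larger minor-closed class.

## References

[1] M. Aprile and S. Fiorini. Regular matroids have polynomial extension complexity. *Mathematics of Operations Research*, 47:540–559, 2022.

[2] F. Barahona and M. Grötschel. On the cycle polytope of a binary matroid. *Journal of Combinatorial Theory, Series B*, 40:40–62, 1986.

[3] J. Cheriyan, T. Jordán, and R. Ravi. On 2-coverings and 2-packings of laminar families. In *Algorithms – ESA '99*, Lecture Notes in Computer Science 1643, pages 510–520. Springer, 1999.

[4] M. Conforti, S. Fiorini, and K. Pashkovich. Cut dominants and forbidden minors. *SIAM Journal on Discrete Mathematics*, 30:1571–1589, 2016.

[5] M. Conforti and V. Kaibel. Steiner cut dominants. *Mathematics of Operations Research*, 2024. doi:10.1287/moor.2022.0280.

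[6] M. Conforti, G. Rinaldi, and L. Wolsey. On the cut polyhedron. *Discrete Mathematics*, 277:279–285, 2004.

[7] G. Cornuéjols, J. Fonlupt, and D. Naddef. The traveling salesman problem on a graph and some related integer polyhedra. *Mathematical Programming*, 33:1–27, 1985.

[8] H.H. Crapo. Single-element extensions of matroids. *Journal of Research of the National Bureau of Standards*, 69B:55–65, 1965.

[9] M.X. Goemans and D.P. Williamson. A general approximation technique for constrained forest problems. *SIAM Journal on Computing*, 24:296–317, 1995.

[10] K. Jain. A factor 2 approximation algorithm for the generalized Steiner network problem. *Combinatorica*, 21:39–60, 2001.

[11] J. Oxley. *Matroid Theory*. Second edition, Oxford University Press, 2011.

[12] P.D. Seymour. Decomposition of regular matroids. *Journal of Combinatorial Theory, Series B*, 28:305–359, 1980.

[13] P.D. Seymour. Matroids and multicommodity flows. *European Journal of Combinatorics*, 2:257–290, 1981.

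[14] K. Wagner. Über eine Eigenschaft der ebenen Komplexe. *Mathematische Annalen*, 114:570–590, 1937.

[15] T. Zaslavsky. Biased graphs. I. Bias, balance, and gains. *Journal of Combinatorial Theory, Series B*, 47:32–52, 1989.
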